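\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\N}{\mathcal N}
\newcommand{\be}{\mathbf e}
\newcommand{\bff}{\mathbf f}
\newcommand{\eop}{\hfill$\Box$}

\title{From Light to Arbitrary Tails: Distribution-Free Spectral Limits\\ in Block Models with Many Communities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral goodness-of-fit tests for block models use a composite normalized matrix $\hat A$, in which each block is centered by its sample mean and scaled by its sample standard deviation. Existing theory treats the estimated scale as an error that is harmless when the number $K$ of communities is small. We show that for large $K$ the estimated scale achieves what the true scale cannot: it removes every assumption on the distribution of the edge weights.

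We consider $n$ nodes in $K=o(n)$ known communities of comparable sizes. The blocks are independent, and the weights are exchangeable within each block. No moment or symmetry condition is imposed. A constant block, which cannot be scaled, is replaced by noise.

The statistic $\tr(\hat A^3)/\sqrt6$ is asymptotically standard normal, uniformly over all such models, if and only if $K/\sqrt n\to\infty$. For $K\ge n^{3/4+\epsilon}$, the largest eigenvalue has a Tracy--Widom limit, again uniformly, once it is centered at $\mu_n+n^{-1}\sum_{i,j}\hat A_{ij}^4$. Here $\mu_n$ is determined by the community sizes. In this range of $K$, a deterministic centering valid for all weight distributions exists if and only if $K/n^{5/6}\to\infty$. For independent weights, subdividing the communities gives both limits for every $K=o(n)$ and arbitrary community sizes.
\end{abstract}

\section{Introduction}

The stochastic block model \cite{Holland} describes a network through a partition of its nodes. In its weighted version \cite{Aicher}, each pair of nodes carries a real number whose distribution depends only on the two communities involved. Weights such as traffic volumes or financial exposures can have very heavy tails, and their distribution is rarely known. One would like to check a proposed partition without modeling that distribution.

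For binary networks, the standard spectral tests use the largest eigenvalue \cite{BickelSarkar,Lei} or the cubic trace \cite{WuHu} of a plug-in normalized matrix $\hat A$. A non-spectral test that allows many communities is given in \cite{HuMax}, and procedures for weighted networks include \cite{LiuLi,Tokuda}. Hu, Chen and Zhu \cite{HCZ} separate the simple perturbation, caused by estimating the mean, from the composite perturbation, caused by estimating the scale as well. For edge probabilities bounded away from zero and one, they obtain the Tracy--Widom limit when $K=o(n^{1/6})$ and the normal limit when $K=o(n^{1/2})$. They also observe that the composite perturbation is not always negligible, because it enforces the identity $\tr(\hat A^2)=n-1$.

These limit theorems compare $\hat A$ with the oracle matrix built from the true parameters. Such a comparison cannot handle general weights. A Wigner matrix with i.i.d.\ standardized entries has a Tracy--Widom edge only if their tail is $o(x^{-4})$ \cite{LeeYin}, and heavier power tails give Poisson statistics \cite{ABP}. Familiar forms of self-normalization do not remove tail conditions either. Student's statistic is asymptotically standard normal only in the normal domain of attraction \cite{GGM}. Sample correlation matrices have a Tracy--Widom edge for light tails \cite{BPZ,PillaiYin}, but for power tails of index below two even their limiting spectral distribution changes \cite{HeinyYao}.

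Our starting point is that the trace identity of \cite{HCZ} holds block by block. Each block of $\hat A$ has Frobenius norm of order $\sqrt n/K$, whatever the data are. This becomes small precisely where the range $K=o(\sqrt n)$ ends. We develop this observation in three directions, for $K=o(n)$ known communities of comparable sizes.

Our first subject is the largest eigenvalue. For $K\ge n^{3/4+\epsilon}$ we prove that
\[
n^{2/3}\Big(\lambda_1(\hat A)-\mu_n-\frac1n\sum_{i,j}\hat A_{ij}^4\Big)\stackrel{d}{\longrightarrow}TW_1
\]
uniformly over all weight distributions. These may differ between blocks and change with $n$. The fourth-power term carries their entire influence at this scale. Within this range it can be dropped exactly when $K/n^{5/6}\to\infty$.

Our second subject is the cubic trace. Its normal limit holds uniformly over all weight distributions exactly when $K/\sqrt n\to\infty$.

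Our third subject is the method. In the worst case $\hat A$ resembles a centered sparse graph of mean degree $K^2/n$, and our correction is the analogue of the edge shift found for sparse matrices with independent entries by Lee and Schnelli \cite{LSsparse}; see also \cite{EKYY}. Here the entries are dependent, and their higher moments are inhomogeneous and unbounded. The edge universality theorem for correlated matrices \cite{AEKS} requires bounded moments and a lower bound on the covariance, and both fail. The general universality bounds of \cite{BvH} apply to independent blocks but do not reach the scale $n^{-2/3}$. We use a block replacement argument that needs neither eigenvalue rigidity nor an isotropic local law for $\hat A$.

\textbf{Main contributions.} Theorem \ref{thm:TW} is a Tracy--Widom law for the composite normalized matrix without moment assumptions, valid for $n^{3/4+\epsilon}\le K=o(n)$. Corollary \ref{cor:56} and Theorem \ref{thm:cubic} locate the thresholds $n^{5/6}$ and $n^{1/2}$. Corollary \ref{cor:cells} transfers both limits to networks with independent weights and few or unbalanced communities.

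Section \ref{sec:model} defines the matrix and gives its basic properties. Section \ref{sec:frame} develops the replacement framework, Section \ref{sec:app} treats the two statistics, and Section \ref{sec:disc} discusses limitations. The proofs are in the Appendix.

\section{Composite Normalized Matrix}\label{sec:model}

In this section we define the model and reduce it to a matrix of random permutations.

\subsection{Definition}

Let $A$ be a real symmetric $n\times n$ matrix with zero diagonal. Let $\N_1,\dots,\N_K$ be the communities, with sizes $n_u$. The block $\{u,v\}$ consists of the pairs of distinct nodes with one node in $\N_u$ and the other in $\N_v$. It has $n_{uv}=n_un_v$ elements if $u\ne v$, and $n_{uu}=n_u(n_u-1)/2$ elements otherwise. We take the partition as known. As in \cite{HCZ,Lei}, the limit theorems carry over to an estimate that equals the true partition with probability tending to one. Write
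\[
m=\frac nK,\qquad q=\frac{K}{\sqrt n}=\frac{\sqrt n}{m},\qquad \omega=\frac mq=\frac{m^2}{\sqrt n},\qquad\text{so that } K=mq^2 .
\]

\begin{assumption}\label{as:1}
Different blocks of $A$ are independent, and the entries within each block are exchangeable.
\end{assumption}

\begin{assumption}\label{as:2}
We have $m\to\infty$, and $c_1m\le n_u\le c_2m$ for all $u$ and some constants $c_1,c_2>0$.
\end{assumption}

Let $\mathcal P_n$ be the set of all laws of $A$ satisfying Assumption \ref{as:1}. It contains every weighted stochastic block model on the given partition.

Let $\hat B_{uv}$ be the mean of the entries of a block, and let $\hat V_{uv}$ be their mean squared deviation from $\hat B_{uv}$. Define $\hat A_{ii}=0$ and
\begin{equation}\label{eq:Ahat}
\hat A_{ij}=\frac{A_{ij}-\hat B_{uv}}{\sqrt{n\hat V_{uv}}}\quad(i\in\N_u,\ j\in\N_v,\ i\ne j),
\qquad \hat\zeta=\frac1n\sum_{i,j}\hat A_{ij}^4 .
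\end{equation}
For binary data $\hat V_{uv}=\hat B_{uv}(1-\hat B_{uv})$, so $\hat A$ is the matrix of \cite{HCZ}. If a block is constant, we first replace its entries by independent standard normal variables. For i.i.d.\ continuous weights this convention is almost surely not needed.

\subsection{Theoretical Properties}

A \emph{permutation block} is a symmetric $n\times n$ matrix $X$ supported on one block, whose entries there are a uniformly random arrangement of $y/\sqrt n$. Here $y\in\mathbb R^{n_{uv}}$ is deterministic, with $\sum y_e=0$ and $\sum y_e^2=n_{uv}$.

By exchangeability, conditionally on the multiset of its values in each block, $\hat A$ is a sum of independent permutation blocks. This conditioning fixes $\hat\zeta$. Since $\sum y_e^4\le n_{uv}^2$, we have
\begin{equation}\label{eq:zeta}
0\le\hat\zeta\le Cq^{-2}.
\end{equation}

We next define a Gaussian counterpart. Let $P_u$ be the coordinate projection onto $\N_u$, let $\Pi_u$ be the projection onto the indicator vector of $\N_u$, and put $\Pi=\sum_u\Pi_u$. Let $W$ be symmetric with independent centered Gaussian entries of variance $(1+I_{ij})/n$, where $I$ is the identity matrix. Set
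\[
H^G=\sum_{u,v}s_{uv}(P_uWP_v-\Pi_uW\Pi_v),\qquad s_{uv}^2=\frac{n_un_v}{n_un_v-1}.
\]
The blocks of $H^G$ are independent, and we call them \emph{Gaussian blocks}. For $u=v$ they include diagonal entries.

For a list $\bff=(f_1,\dots,f_k)$ of pairs, write $X_\bff=X_{f_1}\cdots X_{f_k}$, and let $\kappa(\bff)$ be the joint cumulant of these entries. Put $\|X\|_1=\sum_{i,j}|X_{ij}|$.

\begin{lemma}\label{lem:block}
Suppose that Assumption \ref{as:2} holds, and let $X$ be a permutation or Gaussian block. Then $X$ is centered, and its law is invariant under permutations of the nodes within communities. Moreover:
\begin{itemize}
\item[(a)] A permutation block has $\E X_eX_f=(n_{uv}\mathbf 1_{e=f}-1)/\{n(n_{uv}-1)\}$. If $u\neq v$, the Gaussian block has the same covariance.
\item[(b)] If $\bff$ has length $k$ and contains $j$ distinct pairs, then $|\E X_\bff|\le C_kq^{-k}m^{-2j}$. Hence $\sum_\bff|\E X_\bff|+\sum_\bff|\kappa(\bff)|\le C_kq^{-k}$.
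\item[(c)] $\E\|X\|_1^k\le C_k\omega^k$.
\end{itemize}
The constants do not depend on $y$.
\end{lemma}

\section{A Block Replacement Framework}\label{sec:frame}

In this section we compare permutation blocks with Gaussian blocks at the spectral edge, following Lindeberg's principle \cite{Chatterjee,EYY}. We need one more condition.

\begin{assumption}\label{as:3}
$K\ge n^{3/4+\epsilon}$ for some fixed $\epsilon>0$. Equivalently, $\omega\le n^{-2\epsilon}$.
\end{assumption}

Assumptions \ref{as:2} and \ref{as:3} are in force throughout this section. An \emph{$r$-hybrid} is a matrix with independent blocks, each of which is a permutation block, a Gaussian block or zero, with at most $r$ zero blocks.

An event has \emph{overwhelming probability} if its complement has probability $O(n^{-D})$ for every $D$. We write $Y\prec a$, or $Y=O_\prec(a)$, if $|Y|\le n^\tau a$ with overwhelming probability for every $\tau>0$. All such bounds are uniform in the matrix indices and, for fixed $r$, over all $r$-hybrids. They pass to expectations, because all quantities below have polynomially bounded moments. Put
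\[
\ell=\frac{n^{-2/3}}{\log n},\qquad p=\lceil\log n\rceil,\qquad \delta=n^{-1/6}+m^{-1}.
\]

\subsection{Smoothing the Largest Eigenvalue}

We begin with a rough local law.

\begin{lemma}\label{lem:local}
Let $H$ be an $r$-hybrid and $G(z)=(z-H)^{-1}$.
\begin{itemize}
\item[(a)] $\sup_{\im z\ge1/n}\max_{i,j}|G_{ij}(z)|\prec1$.
\item[(b)] Simultaneously for $|z-2|\le1/2$ and $\im z\ge\ell$, we have $|G_{ij}(z)-I_{ij}|\prec\delta+|z-2|^{1/2}$.
\end{itemize}
\end{lemma}

Define $\Lambda=\Lambda(H)>\lambda_1(H)$ and the matrix $\rho$ by
\begin{equation}\label{eq:Lambda}
\tr T^p=1,\qquad T=\ell R,\qquad R=(\Lambda-H)^{-1},\qquad \rho=\frac{T^{p+1}}{\tr T^{p+1}}.
\end{equation}
Barriers of this kind come from spectral sparsification \cite{ALO,BSS}. The function $\Lambda$ is smooth and invariant under orthogonal conjugation. It satisfies
\begin{equation}\label{eq:close}
\ell\le\Lambda-\lambda_1\le n^{1/p}\ell\le3\ell .
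\end{equation}
For a pair $e=\{i,j\}$, let $J_e$ be the matrix with ones at $(i,j)$ and $(j,i)$ and zeros elsewhere. Let $\partial_e$ be the derivative in the direction $J_e$, and write $\partial_\be=\partial_{e_1}\cdots\partial_{e_k}$.

\begin{lemma}\label{lem:deriv}
Let $H$ be an $r$-hybrid, and let $\be$ have fixed length $k\ge1$.
\begin{itemize}
\item[(a)] $|\rho_{ij}|+|\partial_\be\Lambda|\prec n^{-1}$. This holds simultaneously for all matrices obtained by multiplying one block of $H$ by a number in $[0,1]$. For every symmetric matrix, $|\partial_\be\Lambda|\le n^{C_k}$.
\item[(b)] For fixed $C$, on the event $|\Lambda-2|\le C\delta^2$,
\[
\partial_\be\Lambda=\sum_{\pi}\tr(\rho J_{e_{\pi(1)}}\cdots J_{e_{\pi(k)}})+O_\prec(\delta/n),
\]
where $\pi$ ranges over the permutations of $\{1,\dots,k\}$.
\end{itemize}
\end{lemma}

Part (a) requires no knowledge of where the largest eigenvalue lies. This is why rigidity is not needed.

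\subsection{Asymptotic Analysis of the Replacement Terms}

A smooth function $\phi$ has \emph{scale} $\sigma\in[n^{-2/3},1]$ if $|\phi^{(k)}|\le C_k\sigma^{-k}$ for all $k\ge0$. Put $\Phi(H)=\phi(\Lambda(H))$ and $\chi=1/(n\sigma)$. By Lemma \ref{lem:deriv}, every derivative of $\Phi$ is $O_\prec(\chi)$.

This bound is too weak for the third-order terms, since the weights may be extremely skewed. Call a community \emph{odd} for $\be$ if it contains an odd number of the endpoints of $e_1,\dots,e_k$, counted with multiplicity. The next lemma is a block analogue of the estimates for unmatched indices in \cite{SchnelliXu}. We prove it by changing signs.

\begin{lemma}\label{lem:parity}
Let $H$ be an $r$-hybrid. If $\be$ has fixed length and exactly two odd communities, then $|\E\,\partial_\be\Phi(H)|\prec q^{-3}\chi$.
\end{lemma}

We next identify the Gaussian edge. Let $\mu_n$ be the least $t$ for which the equations
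\begin{equation}\label{eq:mu}
\frac1{a_u}=t-\frac1n\sum_vs_{uv}^2(n_v-1)b_v,\qquad
\frac1{b_u}=t-\frac1n\sum_vs_{uv}^2\{a_v+(n_v-1)b_v\},\qquad 1\le u\le K,
\end{equation}
have a solution with all $a_u,b_u\in[0.9,1.1]$.

\begin{lemma}\label{lem:gauss}
For large $n$, the number $\mu_n$ is well defined and $\mu_n=2+O(m^{-2})$. Moreover,
\[
n^{2/3}(\lambda_1(H^G)-\mu_n)\stackrel{d}{\longrightarrow}TW_1 .
\]
If all communities have size $m$, then
\begin{equation}\label{eq:muequal}
\mu_n=\frac{m}{\sqrt{m^2-1}}\ \min_{0<a<\sqrt m}\Big\{\frac1a+\frac{(m-1)a}{m-a^2}\Big\}.
\end{equation}
\end{lemma}

The fourth-order terms do not vanish. They add up to a translation.

\begin{theorem}\label{thm:compare}
Suppose that Assumptions \ref{as:2} and \ref{as:3} hold. Let all blocks of $H$ be independent permutation blocks, and put $\zeta=n^{-1}\sum_{i,j}H_{ij}^4$. If $\phi$ has scale $n^{-2/3}$, then
\[
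\big|\E\phi(\Lambda(H)-\zeta)-\E\phi(\Lambda(H^G))\big|\prec m^2n^{-1/2}+mn^{-1/3}.
\]
\end{theorem}

\section{Applications}\label{sec:app}

We now return to $\hat A$ and treat the two test statistics in turn.

\subsection{Largest Eigenvalue Statistic}

Let $F_1$ be the distribution function of $TW_1$. The following is our main result.

\begin{theorem}\label{thm:TW}
Suppose that Assumptions \ref{as:2} and \ref{as:3} hold. Then
\[
\sup_{\PP\in\mathcal P_n}\ \sup_{x\in\mathbb R}\Big|\PP\big\{n^{2/3}(\lambda_1(\hat A)-\mu_n-\hat\zeta)\le x\big\}-F_1(x)\Big|\longrightarrow0 .
\]
\end{theorem}

Replacing $A$ by $-A$ gives the same statement for $-\lambda_n(\hat A)$. The two-sided Bonferroni test of \cite{Lei}, centered at $\mu_n+\hat\zeta$, therefore controls its asymptotic level uniformly over $\mathcal P_n$. The next result says when the correction is needed.

\begin{corollary}\label{cor:56}
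Suppose that Assumptions \ref{as:2} and \ref{as:3} hold. If $K/n^{5/6}\to\infty$, then Theorem \ref{thm:TW} holds with $\hat\zeta$ omitted. Otherwise, there is no deterministic sequence $\mu_n'$ such that $n^{2/3}(\lambda_1(\hat A)-\mu_n')$ converges to $TW_1$ both for i.i.d.\ normal weights and for i.i.d.\ weights with $\PP(A_{ij}>x)=1/x$, $x\ge1$.
\end{corollary}

\subsection{Linear Spectral Statistic}

The cubic statistic needs neither a correction nor Assumption \ref{as:3}.

\begin{theorem}\label{thm:cubic}
Suppose that Assumption \ref{as:2} holds. Then
\[
\sup_{\PP\in\mathcal P_n}\ \sup_{x\in\mathbb R}\Big|\PP\big\{\tr(\hat A^3)/\sqrt6\le x\big\}-\PP\{N(0,1)\le x\}\Big|\longrightarrow0
\]
if and only if $K/\sqrt n\to\infty$. The equivalence remains true if the first supremum is restricted to i.i.d.\ continuous weights.
\end{theorem}

\subsection{Arbitrary Community Sizes}

A block model with independent weights remains a block model when its communities are subdivided. The analyst can therefore choose the number of blocks.

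\begin{corollary}\label{cor:cells}
Let the weights be independent, with an arbitrary common distribution in each block. Let the $K=o(n)$ communities have arbitrary sizes. Choose integers $m'\to\infty$ with $m'=o(n^{1/6})$ and $Km'=o(n)$. Split each community into cells of size $m'$ in the order of the node indices, and discard the remainders. Form \eqref{eq:Ahat} on the $n'$ retained nodes, with cells in place of communities. Then $n'/n\to1$ and, uniformly over the weight distributions,
\[
n'^{2/3}(\lambda_1(\hat A)-\mu)\stackrel{d}{\longrightarrow}TW_1,\qquad
\tr(\hat A^3)/\sqrt6\stackrel{d}{\longrightarrow}N(0,1),
\]
where $\mu$ is given by \eqref{eq:muequal} with $m=m'$.
\end{corollary}

\subsection{Comparison}

Let $\bar A$ be the simple normalized matrix, obtained by using the true variance in \eqref{eq:Ahat}. It is undefined when the variance is infinite. For Pareto weights of index $\alpha\in(2,4)$ it is defined, but $\lambda_1(\bar A)\to\infty$ in probability (Remark \ref{rem:simple}). In the setting of Theorem \ref{thm:TW} it follows that $\|\hat A-\bar A\|\to\infty$. The difference $\hat A-\bar A$ is the sum of the two bias matrices in the decomposition of \cite{HCZ}. Thus the terms that have to be shown small in the binary theory are large here, and they are what restores the Tracy--Widom limit.

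\section{Discussion}\label{sec:disc}

We have shown that estimating many scale parameters can make the null limits of spectral statistics free of the weight distribution. The cubic trace acquires this property at $K\asymp n^{1/2}$. Within the range of Assumption \ref{as:3}, the uncorrected largest eigenvalue acquires it at $K\asymp n^{5/6}$.

We do not claim that the exponent $3/4$ in Assumption \ref{as:3} is sharp. The independent case \cite{LSsparse} suggests that the single correction $\hat\zeta$ suffices down to $K=n^{2/3+\epsilon}$. Our expansions require $\omega$ to be small and do not cover that range.

All results concern the null distribution with a known or exactly recovered partition. We have not studied power. It will depend on the tails, on the cell size and, in sparse binary networks, on how many blocks are constant. A comparison with rank transformations \cite{CYL}, which protect against heavy tails by changing the data, would be of interest.

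\appendix

\section{Auxiliary Lemmas}

\begin{lemma}[de Jong \cite{deJong}]\label{lem:deJong}
For each $n$, let $S=\sum_{|J|=3}U_J$, where $U_J$ is a function of the members indexed by $J$ of a finite independent family. Suppose that $U_J$ has mean zero in each of its arguments when the others are fixed. If $\E S^2=1$, $\max_i\sum_{J\ni i}\E U_J^2\to0$ and $\E S^4\to3$, then $S\stackrel d\to N(0,1)$.
\end{lemma}

\begin{lemma}[Edge of the deformed GOE \cite{AEKS,LSdeformed}]\label{lem:deformed}
Let $n'/n\to1$, and let $W^0$ be an $n'\times n'$ symmetric matrix with independent centered Gaussian entries of variance $(1+I_{ij})/n$. Let $V$ be deterministic and symmetric, with $\|V\|\le0.6$ and $n^{-1}\tr V^2\to0$. Put
\[
\tau(V)=\min_{0.8\le w\le1.2}\{w+n^{-1}\tr(w-V)^{-1}\}.
\]
Then $n^{2/3}(\lambda_1(W^0+V)-\tau(V))\stackrel d\to TW_1$.
\end{lemma}

This is a special case of \cite[Theorem 2.11]{AEKS}, in the numbering of the arXiv version. Up to the sign convention, the Dyson equation is solved by $(w-V)^{-1}$ with $z=w+n^{-1}\tr(w-V)^{-1}$. On $|w|\ge0.7$ this map and its derivatives converge to those of $w+1/w$. Hence the solution is bounded near the right edge $\tau(V)$, and that edge is regular with slope parameter tending to one.

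\begin{lemma}[Cumulant expansion; see \cite{EKS}]\label{lem:cumulant}
For a centered random vector $X$ and a smooth function $F$,
\[
\E X_eF(X)=\sum_{k=1}^L\frac1{k!}\sum_{\bff=(f_1,\dots,f_k)}\kappa(e,\bff)\,\E\partial_\bff F(X)+\mathcal R,
\]
where $|\mathcal R|^2\le C_L\,\E\|X\|_1^{2L+4}\cdot\E\sup_{0\le t\le1}\max_{|\bff|=L+1}|\partial_\bff F(tX)|^2$.
\end{lemma}

Indeed, the formula is exact for the Taylor polynomial of $F$ of degree $L$ at zero. The bound on $\mathcal R$ follows from Taylor's theorem and $\sum_\bff|\kappa(e,\bff)|\le C_k\E\|X\|_1^{k+1}$.

\section{Remarks}

\begin{remark}\label{rem:simple}
Let the weights be i.i.d.\ with $\PP(A_{ij}>x)=x^{-\alpha}$ for $x\ge1$, where $2<\alpha<4$. The largest weight is of order $n^{2/\alpha}$, and its block also contains a weight that is $O_p(1)$. One of these two weights differs from the block mean by at least half their difference. Since $\bar A$ has zero diagonal, $\lambda_1(\bar A)\ge\max_{i,j}|\bar A_{ij}|$. This is at least of order $n^{2/\alpha-1/2}$ in probability.
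\end{remark}

\begin{remark}\label{rem:resolvent}
Write $\eta=\im z>0$ and $\Gamma(z)=\max_{i,j}|G_{ij}(z)|$. We use four standard facts.
\begin{itemize}
\item[(i)] Ward's identity gives $\sum_a|G_{aj}|^2=|\im G_{jj}|/\eta\le\Gamma/\eta$.
\item[(ii)] Hence $|\partial_\eta G_{ij}|\le\Gamma/\eta$. Dividing $\eta$ by $M\ge1$ therefore multiplies $\Gamma$ by at most $M$.
\item[(iii)] If $\Gamma\|X\|_1\le1/2$, then adding $X$ to $H$ at most doubles $\Gamma$, by the resolvent identity.
\item[(iv)] Every $r$-hybrid has $\|H\|\prec1$. Indeed, $\|\E H^2\|\le C$ by Lemma \ref{lem:block}, and permutation blocks have norm at most $C/q$. The matrix Bernstein and Gaussian series inequalities \cite{Tropp} then apply to the two types of blocks.
\end{itemize}
\end{remark}

\section{Proofs}

\subsection{Proof of Lemma \ref{lem:block}}

Centering, invariance and (a) follow from the definitions. For (b), put $N=n_{uv}\asymp m^2$. If the $j$ distinct pairs have multiplicities $k_1,\dots,k_j$, then for a permutation block
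\[
\E X_\bff=\frac{n^{-k/2}}{N(N-1)\cdots(N-j+1)}\sum_{e_1,\dots,e_j\text{ distinct}}y_{e_1}^{k_1}\cdots y_{e_j}^{k_j}.
\]
By inclusion and exclusion, the sum is a combination of at most $C_k$ products of power sums $\sum_ey_e^a$, with total degree $k$. A power sum vanishes for $a=1$ and is at most $N^{a/2}$ in absolute value for $a\ge2$. Thus $|\E X_\bff|\le C_kn^{-k/2}N^{k/2-j}$, as required.

In a Gaussian block, variances are $O(1/n)$ and other covariances are $O(1/(nm^2))$. Every pairing in Wick's formula has at least $j-k/2$ couples of distinct entries, which gives the same bound.

There are $O(m^{2j})$ lists with $j$ distinct pairs, so the moment tensor has $\ell^1$ norm at most $C_kq^{-k}$. The cumulant tensor is a fixed combination of tensor products of moment tensors, so it obeys the same bound. Finally, (c) follows from $\|X\|_1\le Cm\|X\|_F$. \eop

\subsection{Proof of Lemma \ref{lem:local}}

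We use recursive moment estimates, as in \cite{HKR,LSsparse}. Put $g=n^{-1}\tr G$, $h=n^{-1}\tr(\Pi G)$ and
\[
g_u=\frac1n{\sum_v}^*s_{uv}^2\tr(P_vG),\qquad h_u=\frac1n{\sum_v}^*s_{uv}^2\tr(\Pi_vG),
\]
where the starred sums omit $v=u$ and the zero blocks. For $i\in\N_u$ define
\[
D_{ij}=(HG)_{ij}-g_uG_{ij}+h_u(\Pi G)_{ij},\qquad\text{where }HG=zG-I .
\]
Since $K^{-1}\le m^{-2}$, both $g_u-g$ and $h_u-h$ are $O(\Gamma m^{-2})$. Therefore, entrywise,
\begin{equation}\label{eq:sce}
(z-g+h\Pi)G=I+D+O(\Gamma^2m^{-2}).
\end{equation}

Consider pairs $f_t=\{i_t,a_t\}$, $0\le t\le k$, with $i_t\in\N_u$, $a_t\in\N_v$ and $u\ne v$. By Lemma \ref{lem:block}(b) and permutation invariance, for all $t,t'$, $x\in\N_u$ and $y\in\N_v$,
\begin{equation}\label{eq:weights}
\sum_{i_t=x,\ a_{t'}=y}|\kappa(f_0,\dots,f_k)|\le\frac{C_kq^{-k-1}}{n_un_v}\le\frac{C_k'q^{1-k}}n .
\end{equation}
Put $\psi=(n\eta)^{-1/2}+q^{-1}$.

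\emph{Step 1: entrywise estimate.} Fix $z$ with $1/n\le\eta\le1$. Let $\gamma$ be deterministic, with $1+|z|\le\gamma\le n^\epsilon$ and $\gamma^{10}\psi\le1$. We claim that
\begin{equation}\label{eq:Dij}
\Gamma\prec\gamma\quad\text{implies}\quad D_{ij}\prec\gamma^{10}\psi .
\end{equation}
Fix an integer $\nu\ge1$. In one factor of $\E|D_{ij}|^{2\nu}$, write $(HG)_{ij}=\sum_aH_{ia}G_{aj}$ and apply Lemma \ref{lem:cumulant} in each block. A derivative of order $k$ of $G_{aj}$ is $O_\prec(\gamma^{k+1})$, and one of $D_{ij}$ is $O_\prec(\gamma^{k+2})$. By Remark \ref{rem:resolvent}(iii), these bounds persist when a block is scaled down. Since $\gamma\omega\le n^{-\epsilon}$, the remainder is smaller than any prescribed power of $n$ when $L$ is large.

Consider first the terms with $k=1$ from blocks with $v\neq u$ in which $G_{aj}$ is differentiated. We have
\[
\partial_{f_1}G_{aj}=G_{aa_1}G_{i_1j}+G_{ai_1}G_{a_1j}.
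\]
By Lemma \ref{lem:block}(a), the first product sums to $g_uG_{ij}-h_u(\Pi G)_{ij}$. It cancels the rest of $D_{ij}$ exactly.

To bound the other terms, put $\xi_a=|G_{aj}|+|G_{ia}|+|(\Pi G)_{ia}|+(n\eta)^{-1}$. Ward's identity gives
\[
n^{-1}\sum_a\xi_a^2\prec\gamma\psi^2,\qquad |\partial_{f_t}D_{ij}|\prec\gamma^2\xi_{a_t}.
\]
By \eqref{eq:weights}, the coefficients of the terms with $k$ derivatives have total weight $O(\psi^{k-1})$. By \eqref{eq:weights} and the Cauchy--Schwarz inequality, one or two factors $\xi_{a_t}$ gain a further $\psi$ or $\psi^2$, up to a factor $\gamma$. Suppose that $l$ copies of $D_{ij}$ or its conjugate are differentiated.
\begin{itemize}
\item If $l=k$, the term contains $G_{aj}$ and a first derivative of $D_{ij}$. This gives two gains.
\item If $l=k-1\ge1$, it contains at least one of these two factors. This gives one gain.
\item If $k=1$ and $l=0$, the uncancelled product contains $G_{a_1j}$. This gives one gain.
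\item If $l\le k-2$, no gain is needed.
\end{itemize}
The block $\{u,u\}$ has total weight $O(q^{-k-1})=O(\psi^{k+1})$ and needs no gain. With $k'=\max(k-1,l+1)\ge k/2$, the factor multiplying $|D_{ij}|^{2\nu-l-1}$ is in all cases
\[
O_\prec(\gamma^{5k}\psi^{k'})=O_\prec\big((\gamma^{10}\psi)^{l+1}\big).
\]
Young's inequality gives $\E|D_{ij}|^{2\nu}\prec(\gamma^{10}\psi)^{2\nu}$. As $\nu$ is arbitrary, \eqref{eq:Dij} follows.

\emph{Step 2: boundedness.} We first make a deterministic observation. Suppose that $d=\max_{i,j}|D_{ij}|$ is uniformly $o(1)$ on a vertical segment descending from $\eta=1$. At its top, $\Gamma\le1$ and $|h|\le1/m$. As long as $\Gamma\le10$ and $|h|\le0.01$, the normalized traces of \eqref{eq:sce} against $I$ and $\Pi$ give
\[
(z-g)g+h^2=1+o(1),\qquad (z-g+h)h=O(m^{-1}+d).
\]
The first relation gives $|z-g|\ge0.09$. The second then gives
\begin{equation}\label{eq:h}
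|h|\le C(m^{-1}+d)=o(1).
\end{equation}
Hence $(z-g)g=1+o(1)$ and $G_{ij}=gI_{ij}+o(1)$. If $|\re z|\le3$, this forces $|g|\le5$. If $|\re z|>3$, it excludes $1/2\le|g|\le2$, so $|g|<1/2$ by continuity. Both provisional bounds are strictly improved. Thus $\Gamma\le6$ and \eqref{eq:h} hold on the whole segment.

Now fix $0<\tau<\min(\epsilon,0.01)$, and consider $|\re z|\le n^\tau$ and $n^{-1+24\tau}\le\eta\le1$. Suppose that $\Gamma\le10$ with overwhelming probability for all such $z$ with $\eta\ge\eta_0$. This is true for $\eta_0=1$. By Remark \ref{rem:resolvent}(ii), $\Gamma\le\gamma:=10n^\tau$ for $\eta\ge n^{-\tau}\eta_0$. Also $\gamma^{10}\psi\le Cn^{-2\tau}$. By \eqref{eq:Dij} and a union bound over a fine net, $d\le n^{-\tau}$ for all these $z$ with overwhelming probability. The observation above then extends the bound $\Gamma\le10$ to $\eta\ge n^{-\tau}\eta_0$.

A bounded number of such steps covers the region. Remark \ref{rem:resolvent}(ii) and (iv) cover the remaining $z$ at the cost of a factor $n^{24\tau}$. Since $\tau$ is arbitrary, (a) follows.

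\emph{Step 3: averaged estimate.} Let $z$ be as in (b), so that $\Gamma\prec1$ and $\psi\prec n^{-1/6}$. We claim that $\underline D=n^{-1}\tr D\prec\psi^2$. We have
\[
\partial_f\underline D=n^{-1}\tr(GBGJ_f),\qquad B=z-2\sum_u(g_uP_u-h_u\Pi_u).
\]
The matrix $B$ and its derivatives have norm $O_\prec(1)$. By Ward's identity, every derivative of $\underline D$ is $O_\prec(\psi^2)$. Since $\|GBG\|_F^2\prec n\eta^{-3}$, the root mean square of $\partial_f\underline D$ over all pairs $f$ is $O_\prec(\psi^3)$. The root mean square of the entries of $G$ is $O_\prec(\psi)$.

Expand $\E|\underline D|^{2\nu}$ as in Step 1, starting from $n^{-1}\sum_{i,a}H_{ia}G_{ai}$. The same cancellation occurs. In a term with indices $k$ and $l$, the factor multiplying $|\underline D|^{2\nu-l-1}$ is $O_\prec(\psi^{k-1+2l})$. By \eqref{eq:weights}, a first derivative of $\underline D$, or an entry of $G$ joining $\N_u$ to $\N_v$, gains a further $\psi$, and two such factors gain $\psi^2$. We need the bound $O_\prec(\psi^{2l+2})$.
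\begin{itemize}
\item For $k\ge3$, and for the blocks $\{u,u\}$, no gain is needed.
\item For $k=1$, the uncancelled products are $G_{ai_1}G_{a_1i}$ and $G_{ai}\partial_{f_1}\underline D$, up to conjugation of $\underline D$. Each has two gains.
\item For $k=2$, one gain suffices. If $G_{ai}$ is differentiated once, the term contains a first derivative of $\underline D$. Otherwise the product arising from $G_{ai}$ has an odd number of indices in $\N_u$, so one of its entries joins $\N_u$ to $\N_v$.
\end{itemize}
Young's inequality proves the claim.

By \eqref{eq:Dij} and \eqref{eq:h}, we have $|D_{ij}|+|h|\prec\delta$. The trace of \eqref{eq:sce} now gives $(g-1)^2=(z-2)g+O_\prec(\delta^2)$. Substituting the resulting bound on $g-1$ into \eqref{eq:sce} proves (b) for fixed $z$. A fine net makes it simultaneous. \eop

\subsection{Proof of Lemma \ref{lem:deriv}}

A unit eigenvector $x$ with eigenvalue $\lambda$ satisfies $x_i^2\le n^{-1}|\im G_{ii}(\lambda+\mathrm i/n)|\prec n^{-1}$. Hence $|\rho_{ij}|\prec n^{-1}$ and $(T^p)_{ii}\prec n^{-1}$.

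Since $\Lambda-H\ge\ell$, the spectral theorem gives, for $G=G(\Lambda+\mathrm i\ell)$,
\begin{equation}\label{eq:real}
|R_{ij}-\re G_{ij}|\le\max_a|\im G_{aa}|,\qquad (RT)_{ii}\le2|\im G_{ii}|.
\end{equation}
Put $\theta=(n\ell)^{-1}$. The matrices $RT^b$ are positive definite, and their diagonal entries are nonincreasing and log-convex in $b$. These entries are $O_\prec(1)$ at $b=0$. They are $O_\prec(\theta)$ at $b=p-1$, because $RT^{p-1}=\ell^{-1}T^p$. Therefore
\begin{equation}\label{eq:interp}
|(RT^b)_{ij}|\prec\theta^{\min(b,p)/p}.
\end{equation}

Let $Z(\lambda,H)=\ell^p\tr(\lambda-H)^{-p}$. Expand $-\log\det(\lambda-H-X)$ in powers of $X$ and differentiate $p$ times in $\lambda$. This gives
\begin{equation}\label{eq:dZ}
\partial_\be Z=\frac pk\sum_\pi\ \sum_{\substack{b_1,\dots,b_k\ge0\\b_1+\dots+b_k=p}}\tr\big(RT^{b_1}J_{e_{\pi(1)}}\cdots RT^{b_k}J_{e_{\pi(k)}}\big).
\end{equation}
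Each trace is a sum of at most $2^k$ products of $k$ entries, and the number of traces is at most a power of $\log n$. Also $\ell\partial_\lambda(RT^b)=-(b+1)RT^{b+1}$. By \eqref{eq:interp}, at $\lambda=\Lambda$ and for fixed $j\ge0$,
\[
|(\ell\partial_\lambda)^j\partial_\be Z|\prec\theta,\qquad |(\ell\partial_\lambda)^jZ|\prec1,\qquad
-\ell\partial_\lambda Z=p\tr T^{p+1}\ge pn^{-1/p}\ge1 .
\]
Differentiate the identity $Z(\Lambda(H),H)=1$. Induction on $k$ gives $\partial_\be\Lambda/\ell\prec\theta$. Every term other than $\partial_\lambda Z\,\partial_\be\Lambda$ and $\partial_\be Z$ contains at least two factors of size $\theta$. Thus
\begin{equation}\label{eq:implicit}
\partial_\be\Lambda=-\frac{\partial_\be Z}{\partial_\lambda Z}+O_\prec(\ell\theta^2)=O_\prec(n^{-1}).
\end{equation}
We have used only Lemma \ref{lem:local}(a), which survives the scaling of one block by Remark \ref{rem:resolvent}(iii). The same calculation with $\|RT^b\|\le1/\ell$ gives the deterministic bound. This proves (a).

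On the event in (b), Lemma \ref{lem:local}(b) and \eqref{eq:real} give $|R_{ij}-I_{ij}|+(RT)_{ii}\prec\delta$. By log-convexity,
\[
|(RT^b)_{ij}|\prec\delta\,(\theta/\delta)^{(b-1)/(p-2)},\qquad 1\le b\le p-1 .
\]
A trace in \eqref{eq:dZ} with $j\ge2$ nonzero exponents is therefore
\[
O_\prec\big(\delta^j(\theta/\delta)^{(p-j)/(p-2)}\big)=O_\prec(\delta\theta),
\]
because $n^{1/p}$ is bounded. By cyclicity, the traces with one nonzero exponent contribute
\[
\sum_\pi\tr(\rho J_{e_{\pi(1)}}RJ_{e_{\pi(2)}}\cdots RJ_{e_{\pi(k)}})
\]
to \eqref{eq:implicit}. Replacing each $R$ by $I$ costs $O_\prec(\delta/n)$. Since $\ell\theta=1/n$ and $\theta\le\delta$, (b) follows. \eop

\subsection{Proof of Lemma \ref{lem:parity}}

Fix $L\ge5$ with $\omega^L\le n^{-10}$. Let $H^0$ be a hybrid with a zero block, and let $X$ be an independent permutation or Gaussian block in that position. Taylor's theorem and Lemmas \ref{lem:block}(c) and \ref{lem:deriv}(a) give
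\begin{equation}\label{eq:taylor}
\E\partial_\be\Phi(H^0+X)=\E\partial_\be\Phi(H^0)+\sum_{j=2}^L\frac1{j!}\sum_{|\bff|=j}\E X_\bff\ \E\partial_\be\partial_\bff\Phi(H^0)+O_\prec(n^{-10}\chi).
\end{equation}
This also holds when $\be$ is empty.

Let $\beta(k,r)$ be the supremum of $|\E\partial_\be\Phi(H)|$ over $r$-hybrids and lists of length at most $k$ with exactly two odd communities. We know that $\beta(k,r)\prec\chi$.

Let $u$ and $v$ be the odd communities of $\be$, and put $\Sigma=I-2P_u$. Since $\Phi(\Sigma H\Sigma)=\Phi(H)$, we have $(\partial_\be\Phi)(\Sigma H\Sigma)=-\partial_\be\Phi(H)$. Hence
\[
2\,\E\partial_\be\Phi(H)=\E\partial_\be\Phi(H)-\E(\partial_\be\Phi)(\Sigma H\Sigma).
\]
We pass from $H$ to $\Sigma H\Sigma$ by changing the signs of the blocks $\{u,w\}$, $w\ne u$, one at a time. All intermediate matrices are $r$-hybrids. At each step with a nonzero block, apply \eqref{eq:taylor} to $X$ and to $-X$. Only odd orders $j\ge3$ remain in the difference, and their coefficients have total weight $O(q^{-3})$.

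If $w\ne v$, the combined list $(\be,\bff)$ has exactly two odd communities, namely $w$ and $v$. For the single step $w=v$ we use the bound $O_\prec(\chi)$. Since $Kq^{-3}=\omega$,
\[
\beta(k,r)\le C\omega\,\beta(k+L,r+1)+O_\prec(q^{-3}\chi).
\]
Iterating this inequality $L$ times proves the lemma. \eop

\subsection{Proof of Lemma \ref{lem:gauss}}

In each community choose an orthonormal basis containing the normalized indicator vector. Call these $K$ coordinates special and the others ordinary. In this basis,
\[
H^G\stackrel d=\begin{pmatrix}0&Y\\Y^\top&W^0+W'\end{pmatrix},\qquad\text{and we put}\qquad H'=\begin{pmatrix}0&Y\\Y^\top&W'\end{pmatrix}.
\]
Here $W^0$ is as in Lemma \ref{lem:deformed}, with $n'=n-K$, and is independent of $H'$. The entries of $H'$ are independent Gaussians, up to symmetry, with variances $(1+I_{ij})S_{ij}$. For coordinates in communities $u$ and $v$, the number $nS_{ij}$ equals $0$, $s_{uv}^2$ or $s_{uv}^2-1$, according as two, one or none of them are special.

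With overwhelming probability, $\|W'\|\le C/m$ and $\|Y\|\le1+o(1)$. To see this, add independent Gaussian noise to make the variances constant, and use Jensen's inequality and Gaussian concentration. For $t\in[1.9,2.1]$, the matrix $V_t=W'+Y^\top Y/t$ then satisfies the conditions of Lemma \ref{lem:deformed}. By the Schur complement criterion,
\begin{equation}\label{eq:schur}
\lambda_1(H^G)\le t\quad\Longleftrightarrow\quad\lambda_1(W^0+V_t)\le t .
\end{equation}

\emph{Step 1: the deterministic equations.} For $(t,w)\in[1.9,2.1]\times[0.8,1.2]$, put $d_i=t$ on special coordinates and $d_i=w$ on ordinary ones. Consider
\begin{equation}\label{eq:qve}
x_i\{d_i-(Sx)_i\}=1,\qquad 1\le i\le n .
\end{equation}
Ordinary rows of $S$ sum to $O(1/m)$. Special rows sum to $1+O(1/m)$ and are supported on ordinary coordinates. Brouwer's theorem therefore gives a solution with ordinary coordinates in $[0,1.3]$ and special coordinates in $[0,2]$.

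Suppose that two bounded vectors solve \eqref{eq:qve} at $(t,w)$ and $(t',w')$ up to errors $\varepsilon$. Let $\Delta_o$ and $\Delta_s$ be their largest differences on ordinary and special coordinates. Subtracting the equations gives
\[
\Delta_o\le C\{(\Delta_o+\Delta_s)/m+|w-w'|+\varepsilon\},\qquad \Delta_s\le C(\Delta_o+|t-t'|+\varepsilon).
\]
Hence
\begin{equation}\label{eq:stab}
\Delta_o\le C(|t-t'|/m+|w-w'|+\varepsilon).
\end{equation}
In particular the bounded solution $x(t,w)$ is unique, and it shares the symmetries of $S$. Solving to first order in $1/m$ gives
\[
\varphi(t,w):=w+\frac1n\sum_{i\text{ ordinary}}x_i(t,w)=w+\frac1w+\frac1m\Big\{\frac1{w(tw-1)}-\frac1w\Big\}+O(m^{-2}).
\]
Put $\tau_n(t)=\min_w\varphi(t,w)$. The expression in braces vanishes at $(2,1)$, so $\tau_n(2)=2+O(m^{-2})$. By \eqref{eq:stab}, $\tau_n$ has Lipschitz constant $O(1/m)$. It thus has a unique fixed point $t_*=2+O(m^{-2})$.

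Given a solution of \eqref{eq:mu} in $[0.9,1.1]^{2K}$, put $w=t-n^{-1}\sum_v(n_v-1)b_v$. Then $w=1/b_u+o(1)$ and $t=w+1/w+o(1)$, so $(t,w)$ lies in our rectangle. The equations \eqref{eq:mu} become \eqref{eq:qve} together with $\varphi(t,w)=t$. Hence $t\ge\tau_n(t)$, that is, $t\ge t_*$. Conversely, the minimizer at $t_*$ is $w=1+o(1)$, and it yields a solution of \eqref{eq:mu} with all coordinates $1+o(1)$. Thus $\mu_n=t_*$.

For equal sizes the solutions do not depend on $u$. With $s=s_{uv}$ and $a=sa_u$, eliminating $b_u$ gives $t/s=1/a+(m-1)a/(m-a^2)$. This function is convex on $(0,\sqrt m)$, with minimizer $1+o(1)$. This proves \eqref{eq:muequal}.

\emph{Step 2: the random edge.} With overwhelming probability, $M=\operatorname{diag}(d)-H'$ has spectrum in $[0.15,3.5]$. The ordinary block of its inverse is $(w-V_t)^{-1}$. Let $\mathcal G=f(M)$, where $f$ is smooth, has compact support and equals $1/x$ on $[0.1,4]$. The map $M\mapsto\mathcal G$ is Lipschitz in the Frobenius norm. By Gaussian concentration, the fluctuations of $\mathcal G_{ii}$ are $O_\prec(n^{-1/2})$. Those of $\sum_jc_j\mathcal G_{jj}$ are $O_\prec(n^{-1})$ whenever $|c_j|\le C/n$.

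Gaussian integration by parts gives
\[
1=d_i\E\mathcal G_{ii}-\sum_jS_{ij}\E(\mathcal G_{ii}\mathcal G_{jj}+\mathcal G_{ij}^2)+O(n^{-10}).
\]
So the vector $(\E\mathcal G_{ii})_i$ solves \eqref{eq:qve} up to $O(1/n)$. By \eqref{eq:stab} and a fine net in $w$, we obtain $\tau(V_t)=\tau_n(t)+O_\prec(n^{-1})$.

For $t=\mu_n+xn^{-2/3}$ it follows that $n^{2/3}(t-\tau(V_t))\to x$ in probability. Now use \eqref{eq:schur}, and apply Lemma \ref{lem:deformed} conditionally on $H'$. \eop

\subsection{Proof of Theorem \ref{thm:compare}}

\emph{Step 1: rough location.} Let $H'$ be any $r$-hybrid, and let $\phi$ have any scale. Turn $H'$ into $H^G$ one block at a time, using \eqref{eq:taylor} with $\be$ empty. For a permutation block with $u\ne v$, the second-order terms agree by Lemma \ref{lem:block}(a). The third-order terms are $O_\prec(q^{-6}\chi)$ by Lemma \ref{lem:parity}, and the higher terms are $O_\prec(q^{-4}\chi)$. A block $\{u,u\}$ or a zero block costs $O_\prec(q^{-2}\chi)$. Since $K=mq^2$,
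\[
|\E\Phi(H')-\E\Phi(H^G)|\prec m^2\chi .
\]
By Lemma \ref{lem:gauss}, a median of $\lambda_1(H^G)$ is $2+O(\delta^2)$. By Gaussian concentration, $\lambda_1(H^G)$ is within $O_\prec(n^{-1/2})$ of this median. Choose a large constant $C$ and a function $0\le\phi\le1$ of scale $\delta^2$ that vanishes for $|x-2|\le C\delta^2/2$ and equals one for $|x-2|\ge C\delta^2$. We obtain
\begin{equation}\label{eq:rough}
\PP\{|\Lambda(H')-2|>C\delta^2\}\prec\frac{m^2}{n\delta^2}\le\frac{n^{-1/2}}{\delta^2}\le\delta .
\end{equation}

From now on $\phi$ has scale $n^{-2/3}$, so $\chi=n^{-1/3}\le\delta$. Write $\phi'$ for $\phi'(\Lambda)$. Terms of $\partial_\be\Phi$ with at least two derivatives on $\phi$ are $O_\prec(\chi^2)$. Lemma \ref{lem:deriv} and \eqref{eq:rough} therefore give, for every hybrid,
\begin{equation}\label{eq:EdPhi}
\E\partial_\be\Phi=\sum_\pi\E\big[\phi'\tr(\rho J_{e_{\pi(1)}}\cdots J_{e_{\pi(k)}})\big]+O_\prec(\chi\delta).
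\end{equation}

\emph{Step 2: all nodes have the same mean weight.} We claim that for every hybrid $H'$ and every node $i$,
\begin{equation}\label{eq:flat}
\E[\phi'\rho_{ii}]=n^{-1}\E\phi'+O_\prec(\chi\delta).
\end{equation}
The entries of $(\Lambda-H')\rho=\ell T^p/\tr T^{p+1}$ are $O_\prec(\ell/n)$. Together with \eqref{eq:rough} and $|\Lambda|\prec1$, this gives
\[
2\,\E[\phi'\rho_{ii}]=\sum_a\E[H'_{ia}\,\phi'\rho_{ai}]+O_\prec(\chi\delta).
\]
By \eqref{eq:dZ} with $k=1$, we have exactly $\phi'\rho_{ai}=\frac12(1+I_{ia})\partial_{\{i,a\}}\Phi$. Apply Lemma \ref{lem:cumulant}, whose remainder is negligible by Lemma \ref{lem:deriv}(a). By \eqref{eq:weights}, the terms with $k\ge2$ contribute $O_\prec(\chi/q)$. The block inside the community of $i$ contributes $O_\prec(\chi/q^2)$. By \eqref{eq:EdPhi}, the remaining terms equal
\[
\sum_a\sum_f\kappa(\{i,a\},f)\,\E[\phi'\tr(\rho J_{\{i,a\}}J_f)]+O_\prec(\chi\delta).
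\]
The trace vanishes unless $f$ meets $\{i,a\}$. The pairs $f\ne\{i,a\}$ that meet it have total weight $O(1/m)$ after summation over $a$. The pair $f=\{i,a\}$ has trace $\rho_{ii}+\rho_{aa}$, and its weight is $1/n$ for all but $O(m)$ values of $a$. Since $\tr\rho=1$, the sum equals $\E[\phi'(\rho_{ii}+1/n)]+O_\prec(\chi\delta)$. This proves \eqref{eq:flat}.

\emph{Step 3: the fourth-order term.} Let $X$ be a block with $u\ne v$, and put $c_X=\sum_e\E X_e^4\le Cq^{-4}$. By \eqref{eq:EdPhi}, the fourth-order term in \eqref{eq:taylor} is
\[
\E\big[\phi'\tr(\rho\,\E X^4)\big]+O_\prec(q^{-4}\chi\delta),
\]
with $\phi'$ and $\rho$ evaluated at $H^0$. Expand the matrix $X^4$ into walks of length four. There are $O(m^{j+1})$ walks that use $j$ distinct pairs. By Lemma \ref{lem:block}(b), those with $j\ge2$ have total weight $O(q^{-4}/m)$. Those with $j=1$ form a nonnegative diagonal matrix of trace $2c_X$. By \eqref{eq:flat}, the fourth-order term is thus
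\[
\frac{2c_X}n\,\E\phi'(\Lambda(H^0))+O_\prec(q^{-4}\chi\delta).
\]
For a Gaussian block, $c_X=O(q^{-4}m^{-2})$, so the main term is absorbed in the error. The terms of order three and of order at least five are $O_\prec(q^{-5}\chi)$, and $q^{-1}\le\delta$.

Let $X$ be a permutation block and $X^G$ the Gaussian block in the same position. By Lemma \ref{lem:deriv}(a), $|\Lambda(H^0+X)-\Lambda(H^0)|\prec\omega/n$. Translating the argument of $\phi$ by $2c_X/n$ therefore cancels the main term up to $O_\prec(q^{-4}\chi^2)$. We conclude that
\[
\E\phi\big(\Lambda(H^0+X)-2c_X/n\big)-\E\phi\big(\Lambda(H^0+X^G)\big)=O_\prec(q^{-4}\chi\delta).
\]
This estimate is uniform over translates of $\phi$, so it can be summed over all blocks with $u\ne v$. The total error is
\[
O_\prec(K^2q^{-4}\chi\delta)=O_\prec(m^2n^{-1/2}+mn^{-1/3}).
\]
Replacing the $K$ blocks $\{u,u\}$, together with their translations, costs $O_\prec(Kq^{-2}\chi)=O_\prec(mn^{-1/3})$. The translations $2c_X/n$ add up to $\zeta$. \eop

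\subsection{Proof of Theorem \ref{thm:TW}}

Take any sequence of matrices $H$ as in Theorem \ref{thm:compare}. Apply that theorem to $\phi(x)=F(n^{2/3}(x-\mu_n))$, where $F$ is smooth with compact support. The error is $O_\prec(n^{-2\epsilon}+n^{-1/12})$. By \eqref{eq:close} and Lemma \ref{lem:gauss},
\[
n^{2/3}(\lambda_1(H)-\mu_n-\zeta)\stackrel d\longrightarrow TW_1 .
\]
Since $F_1$ is continuous, the distribution functions converge uniformly. Since the sequence was arbitrary, the convergence is also uniform over the vectors $y$ that define the blocks. Averaging over the multisets of values of $\hat A$ proves the theorem. \eop

\subsection{Proof of Corollary \ref{cor:56}}

By \eqref{eq:zeta}, $n^{2/3}\hat\zeta\le Cn^{5/3}/K^2$. This proves the first statement.

For the second, pass to a subsequence on which $K\le Cn^{5/6}$, and suppose that $\mu_n'$ exists. For normal weights, each block of $\hat A$ is uniform on a sphere in the zero-sum hyperplane. Hence $\E\hat\zeta=O(1/n)$, and Theorem \ref{thm:TW} forces $n^{2/3}(\mu_n'-\mu_n)\to0$.

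For the Pareto weights, consider a block with $N$ entries. With probability bounded below, one entry lies in $[N,2N]$ and all others are less than $N$. Given this event, the sum of the squared entries has mean $O(N^2)$. It is therefore at most $CN^2$ with conditional probability at least $1/2$. In that case the block mean is $O(\sqrt N)$, and some entry of $\hat A$ in the block is at least $c/q$.

The blocks are independent, so $\hat\zeta\ge cK^2q^{-4}/n=cq^{-2}\ge c'n^{-2/3}$ with probability tending to one. Theorem \ref{thm:TW} now gives
\[
\limsup\PP\{\lambda_1(\hat A)\le\mu_n'\}\le F_1(-c')<F_1(0),
\]
a contradiction. \eop

\subsection{Proof of Theorem \ref{thm:cubic}}

Let $H$ consist of independent permutation blocks, and write $H_{uv}$ for its $\N_u\times\N_v$ submatrix. Then $\tr H^3=S_0+S_1+S_2$, where
\[
S_0=6\sum_{u<v<w}U_{uvw},\qquad S_1=3\sum_u\tr(H_{uu}M_u),\qquad S_2=\sum_u\tr H_{uu}^3,
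\]
with $U_{uvw}=\tr(H_{uv}H_{vw}H_{wu})$ and $M_u=\sum_{w\ne u}H_{uw}H_{wu}$.

\emph{The terms $S_1$ and $S_2$.} The off-diagonal entries of $\E M_u$ are equal, so $\tr(H_{uu}\E M_u)=0$. For $i\ne j$, Lemma \ref{lem:block}(b) gives
\[
\var\big((M_u)_{ij}\big)\le CKq^{-4}(m\cdot m^{-4}+m^2\cdot m^{-8})\le C/n .
\]
Conditioning on the blocks with $u\ne v$ and using Lemma \ref{lem:block}(a), we obtain $\E S_1^2\le CKm^2/n^2=C/K$.

By Lemma \ref{lem:block}(b), $|\E\tr H_{uu}^3|\le Cn^{-3/2}$. Two triangles of nodes use three, five or six distinct pairs, so
\[
\E(\tr H_{uu}^3)^2\le Cq^{-6}(m^3m^{-6}+m^4m^{-10}+m^6m^{-12})\le CK^{-3}.
\]
By independence of the blocks, $\E(S_1+S_2)^2\le C/K$ for every value of $q$.

\emph{Sufficiency.} Let $q\to\infty$. Use the bases from the proof of Lemma \ref{lem:gauss}. The entries of $H_{uv}$ are then uncorrelated with variance $s_{uv}^2/n$, except for the entry with two special coordinates, which vanishes. Hence
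\[
\E U_{uvw}^2=n^{-3}s_{uv}^2s_{vw}^2s_{wu}^2(n_un_vn_w-n_u-n_v-n_w+2).
\]
Each $U_{uvw}$ has mean zero in each of its three blocks. It follows that $\E S_0^2\to6$, and that the terms containing a given block have total variance $O(K^{-2})$. We also have the deterministic bounds
\[
|U_{uvw}|\le Cq^{-3},\qquad \E(U_{uvw}^2\mid H_{uv})\le Cmn^{-2}\|H_{uv}\|_F^2\le CK^{-3}.
\]
Thus $\E U^2U'^2\le CK^{-6}$ for any two distinct triangles of communities.

A product of four $U$'s has mean zero unless each of its blocks occurs at least twice. Distinct triangles share at most one block, so there are three possibilities.
\begin{itemize}
\item The four triangles coincide. These terms contribute $O(q^{-6})$ to $\E S_0^4$.
\item They form two equal pairs. The expectation factorizes, except in the $O(K^4)$ cases where a block is shared.
\item They are the faces of a tetrahedron. There are $O(K^4)$ such terms, each $O(K^{-6})$ by the Cauchy--Schwarz inequality.
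\end{itemize}
Therefore $\E S_0^4=3(\E S_0^2)^2+O(q^{-6}+K^{-2})$. Lemma \ref{lem:deJong} gives the normal limit along every sequence of such matrices. Uniformity over $\mathcal P_n$ follows as in the proof of Theorem \ref{thm:TW}.

\emph{Necessity.} Pass to a subsequence on which $q\to q_0<\infty$. Let each block contain a single weight equal to one, in a uniformly random position, and zeros elsewhere. In a block of size $N$,
\[
\hat A_e=\frac{N}{\sqrt{n(N-1)}}\Big(A_e-\frac1N\Big).
\]
For three distinct pairs, $\E|\hat A_e\hat A_f\hat A_g|\le Cn^{-3/2}m^{-3}$. Hence $\E|\tr\hat A^3|\le Cq^3$, which excludes the normal limit if $q_0=0$.

Suppose that $q_0>0$, so that $K\to\infty$. For distinct $u,v,w$, let $I_u^{vw}$ indicate that the edges in the blocks $\{u,v\}$ and $\{u,w\}$ have the same endpoint in $\N_u$. Direct expansion gives
\[
U_{uvw}=c_{uvw}\Big(I_u^{vw}I_v^{uw}I_w^{uv}-\frac{I_u^{vw}}{n_vn_w}-\frac{I_v^{uw}}{n_un_w}-\frac{I_w^{uv}}{n_un_v}+\frac2{n_un_vn_w}\Big),\qquad 0<c_{uvw}\le Cq^{-3}.
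\]
The indicators are pairwise independent, and their sum has mean of order $K^3/m\to\infty$. By Chebyshev's inequality, $S_0\ge-Cq^{-3}K^3m^{-3}=-Cq^3$ with probability tending to one. So $\tr\hat A^3$ is bounded below by a constant with probability tending to one, and it has no normal limit.

Finally, take i.i.d.\ weights $\exp(t\xi_e)$ with $\xi_e$ standard normal. For fixed $n$ and $t\to\infty$, the law of $\hat A$ converges to the one just considered. The Kolmogorov distance to the normal law is lower semicontinuous under weak convergence. The failure therefore persists within the i.i.d.\ continuous class. \eop

\subsection{Proof of Corollary \ref{cor:cells}}

Fewer than $Km'=o(n)$ nodes are discarded. The cells satisfy Assumptions \ref{as:1}--\ref{as:3}, and their number $K'=n'/m'$ satisfies $K'/n'^{5/6}\to\infty$. Apply Corollary \ref{cor:56}, formula \eqref{eq:muequal} and Theorem \ref{thm:cubic}. \eop

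\end{document}
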